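# A Sharp Noise Threshold for Election Manipulation in Social Networks with Nearly Single-Peaked Agents

Claude

*Autonomous unpublished manuscript*

**Abstract.** A campaign that pulls voters towards a target candidate can backfire, because a voter who stops halfway may end up supporting the target's strongest rival. In the spatial model of Auletta, Carbone and Ferraioli, the known approximation guarantee for the margin of victory assumes that this effect is small. It also assumes that voters see the candidates' positions exactly.

We ask whether blurred views can remove the obstacle, and we determine how much blur is needed. We consider one campaign in a plurality election. Views carry Gaussian noise of standard deviation $\sigma$ and are clipped to $[-1,1]$, and coinciding candidates are ordered uniformly at random. For a target at $x_{c^*}$, the threshold is $\sigma^*=(1+|x_{c^*}|)/\zeta$, where $\zeta\approx1.584$ solves an explicit equation.

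Above $\sigma^*$, for any fixed rivals and any fixed strength of the message, the expected gain in margin has a randomized constant-factor approximation in large electorates. The ratio is $1-1/e-\varepsilon$ if diffusion is deterministic or if one rival stays clearly ahead of the others. Below $\sigma^*$, for suitable rivals and strength, an $n^{-1+\varepsilon}$-approximation with $n$ voters is NP-hard even under both restrictions. In particular, exact single-peakedness is on the hard side.

## 1 Introduction

A political message placed with a few users of a social network can reach a large part of an electorate. It is therefore important to know when a manipulator can choose these users efficiently. Wilder and Vorobeychik [12] formalized the task as follows. A message in favour of a target candidate spreads from a limited number of seeds, and the manipulator maximizes the expected increase in the target's margin of victory. They gave a greedy constant approximation in a model where the message can only transfer votes to the target.

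Auletta, Carbone and Ferraioli [2] placed voters and candidates on a line. In their model an influenced voter takes a step towards the target, so she may move from one rival to another. They proved a constant approximation for voters who see the candidates' true positions, provided that the computed seeds bring no rival many more new votes than the margin they gain. They also introduced *blurred views*, in which each voter sees the positions through her own random noise. Preferences are then only nearly single-peaked. For this case their evidence is experimental, and it shows that strong noise makes campaigns less effective.

Work on bribery and control suggests that noise should also make good campaigns harder to find. Many attacks become easy on single-peaked electorates [4,8], and a single deviating voter can restore hardness [7]. We ask whether the opposite happens here: *can the voters' confusion make manipulation computationally easier, and how much confusion does it take?*

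**Our contribution.** We answer the question for Gaussian noise, with coinciding candidates ordered at random. The answer depends on
$$z=\frac{1+|x_{c^*}|}{\sigma},$$
the distance from the target to the farther end of the spectrum, measured in standard deviations. Let $\varphi$ and $\Phi$ be the standard normal density and distribution function. Define $k$, $\theta$ and $\zeta$ by
$$k=\sqrt{2/\pi},\qquad \theta=\varphi(k)-k\,\Phi(-k)\approx0.12066,\qquad \frac{\varphi(\zeta)}{\Phi(\zeta)}=\theta. \tag{1}$$
Then $1.58<\zeta<1.59$. We prove three results.

- If $z<\zeta$, influencing a voter helps the target more, in expectation, than it helps any rival (Theorem 1). This holds for every number and placement of rivals, every position of the voter and every step length.
- If $z<\zeta$, and the candidates and the step are fixed, large electorates admit a randomized constant approximation with no assumption on the rivals' gains. The ratio is $1-1/e-\varepsilon$ if the network is deterministic or one rival stays clearly ahead (Theorem 2).
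- If $z>\zeta$, there are fixed rivals and a fixed step for which an $n^{-1+\varepsilon}$-approximation is NP-hard, even under both restrictions. Three candidates suffice when $z\ge1.83$, which includes exact views (Theorem 3).

The threshold falls within the range of the experiments in [2]. Under their noise $\mathcal N(0;1)$, targets with $|x_{c^*}|\le0.58$ are on the easy side, and targets with $|x_{c^*}|\ge0.59$ are on the hard side. Under their noise $\mathcal N(0;0.08)$, every target is on the hard side.

**Other Related Works.** Castiglioni et al. [5] allow messages about several candidates. They prove inapproximability when some voter cannot be converted within the budget, by a Set Cover reduction that moves votes between two rivals. Our reduction is in the same spirit. Our dividing line is different, since any Gaussian noise gives every voter a positive probability of being converted.

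Abouei Mehrizi et al. [1] describe voters by distributions over the candidates. By the definition of their update rule, a message for the target never raises a rival's probability. Wu et al. [13] let the manipulator choose the perceived position of the target, whereas perception errors here are random and hidden. Random perturbations of elections also appear in smoothed analysis [3,14]. We are not aware of an earlier approximation guarantee for the blurred views of [2].

## 2 The Model

We use the model of [2] with a single campaign. There are $m\ge2$ candidates, with positions $x_c\in[-1,1]$. One of them is the *target* $c^*$, and the others are *rivals*. There is a set $V$ of $n$ voters, with positions $x_i\in[-1,1]$. Voter $i$ sees candidate $c$ at $x_c+\eta_{i,c}$, clipped to $[-1,1]$. The terms $\eta_{i,c}\sim\mathcal N(0,\sigma^2)$ are independent, are drawn once, and are hidden from the manipulator.

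Each voter votes for the candidate she sees closest to her. Clipping can put several candidates at the same endpoint, and [2] does not specify how such ties are broken. We let each voter use her own uniformly random order of the candidates, also drawn once. A voter exactly halfway between two distinct perceived positions chooses the left one.

The voters are the nodes of a directed network with probabilities on its edges. The manipulator picks a set $S$ of at most $B\ge1$ seeds, and the message spreads according to the Independent Cascade Model [10]. Thus each edge is live independently with its probability, and the influenced set $A(S)$ consists of the voters reachable from $S$ along live edges. The network is *deterministic* if all probabilities are $0$ or $1$.

An influenced voter moves by $\delta>0$ towards the position at which she sees $c^*$, stopping there if it is closer than $\delta$. The margin of victory is the number of votes for $c^*$ minus the largest number of votes for a rival. Its increase is $\Delta MoV(S)$, and the manipulator maximizes
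$$F(S)=\mathbb E[\Delta MoV(S)],$$
where the expectation is over both the cascade and the views. A $\rho$-approximation is a feasible $S$ with $F(S)\ge\rho F(S^*)$, where $S^*$ is optimal.

A *setting* consists of the candidates' positions, $\delta$ and $\sigma$. It is fixed and has rational parameters. An *instance* consists of the network, the voters' positions and the budget. We put $z=\infty$ when $\sigma=0$.

Let $\Delta_x(c)$ be the change, caused by the message, in the probability that a voter at $x$ votes for $c$. For a rival $b$, write
$$w(x)=\Delta_x(c^*),\qquad g_b(x)=\Delta_x(c^*)-\Delta_x(b).$$
Supporters of $c^*$ never leave her, so $w(x)$ is the probability that the voter is converted. For $A\subseteq V$, let $w(A)$ and $g_b(A)$ be the sums of these quantities over the voters in $A$.

Fix a constant $\mu>0$. A rival $b$ is a *$\mu$-front-runner* if her expected number of votes exceeds that of every other rival by at least $\mu n$. This must hold before the campaign, and also given any influenced set that feasible seeds can produce. By Hoeffding's inequality, $b$ is then the strongest rival before and after the campaign, except with probability $e^{-\Omega(n)}$. Hence, uniformly over feasible $S$,
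$$F(S)=\mathbb E[g_b(A(S))]+o(1). \tag{2}$$

We use two algorithmic tools. Both are randomized, run in polynomial time for fixed $\varepsilon>0$, and succeed with high probability.

The first is *weighted influence maximization* [10]. Given node weights between two positive constants, hill climbing with Monte Carlo estimates approximates the maximum expected weight of $A(S)$ within $1-1/e-\varepsilon$.

The second is due to Chekuri, Vondrák and Zenklusen [6, Section 7]. Its input is a constant number of nonnegative monotone submodular functions $f_j$ and targets $y_j$. If some set of size at most $B$ satisfies $f_j\ge y_j$ for all $j$, it finds such a set with $f_j\ge(1-1/e-\varepsilon)y_j$ for all $j$.

We also use the Gaussian hazard rate $h(y)=\varphi(y)/\Phi(-y)$. It is convex and satisfies $h'(y)=h(y)(h(y)-y)\in(0,1)$ [11]. In particular, $h(y)-y$ is positive and decreasing. We write
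$$H(v)=h(v-\zeta),$$
so that $H(0)=\theta$ by (1).

## 3 The Effect of a Message on One Voter

We show that, for $z\le\zeta$, no rival gains more than the target in expectation. The proof follows a voter along her step and counts the places at which her vote changes. We first isolate the two numerical estimates that it needs.

**Proposition 1.** *(a) For $0\le t\le\zeta$ and $0\le v\le3.2$,*
$$H(v)\Big(1-\frac v5\Big)-\varphi(v-t)\big(1-e^{-tv}\big)\ \ge\ \theta e^{-v}.$$
*(b) For every real $t$, every $s\ge0$ and every integer $N\ge1$,*
$$\theta e^{-s}\Big(1+N\big(2\Phi(s/2)-1\big)\Big)+\frac{H(s)\,\Phi(-t)}{N+1}\ \ge\ e^{-s^2/2}\big(\varphi(t)-k\Phi(-t)\big).$$

*Proof.* We first show that
$$H(v)\ge q(v):=\theta(1+1.7v+v^2)\qquad\text{for }0\le v\le1. \tag{3}$$
Since $\theta>0.12$ and $\zeta>1.58$, we have $q+\zeta-v\ge1.7-0.8v+0.12v^2$. Therefore
$$q\,(q+\zeta-v)-q'\ \ge\ \theta v\,(0.09+0.46v-0.596v^2+0.12v^3).$$
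The cubic is concave on $[0,1]$ and positive at both ends, so the right side is nonnegative. As $H'=H(H+\zeta-v)$, we get $(H-q)'\ge(H-q)(H+q+\zeta-v)$. Together with $H(0)=q(0)$, this proves (3).

(a) Let $W=\varphi(v-t)(1-e^{-tv})$. Clearly $W\le0.4$. The bound $\sinh y\le ye^{y^2/6}$ gives $1-e^{-y}\le ye^{-y/2+y^2/24}$ for $y\ge0$. Since $t^2\le3$, it follows that
$$W\le\varphi(0)\,tv\,e^{-t^2/2+tv/2-3v^2/8}\le\varphi(0)\,tv\,e^{-t^2/3}\le\varphi(0)\sqrt{\tfrac{3}{2e}}\;v\le0.3v.$$
For $v\le1$, we use (3) and $0.3\le2.5\theta$. The left side of (a) is then at least
$$\theta(1-v+0.66v^2-0.2v^3)\ \ge\ \theta\Big(1-v+\frac{v^2}2-\frac{v^3}8\Big)\ \ge\ \theta e^{-v}.$$

For $v\ge1$, we use the tangent to $h$ at $-1/2$, where $h>0.509$ and $0.5<h'<0.52$. It gives $H(v)\ge h(v-1.59)\ge v/2-0.04$. The function
$$(v/2-0.04)(1-v/5)-\min\{0.3v,\,0.4\}$$
is concave on $[1,4/3]$ and on $[4/3,3.2]$. Its values at $1$, $4/3$ and $3.2$ all exceed $0.05$, and $0.05>\theta/e$.

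(b) Let $L(y)=\max_t\{\varphi(t)-y\Phi(-t)\}=\varphi(y)-y\Phi(-y)$, so that $L(k)=\theta$. The derivative
$$(\ln L)'(y)=-\frac{\Phi(-y)}{L(y)}=-\frac1{h(y)-y}$$
is decreasing, and $\Phi(-k)>0.21$. Hence $L(k+\xi)\le\theta e^{-0.21\xi/\theta}$ for $\xi\ge0$. Taking $\xi=H(s)/(N+1)$, we obtain
$$e^{-s^2/2}\big(\varphi(t)-k\Phi(-t)\big)-\xi\Phi(-t)\ \le\ e^{-s^2/2}L(k+\xi)\ \le\ \theta e^{-s^2/2-0.21\xi/\theta}.$$
So it suffices to prove that
$$G_N(s):=\frac{s^2}2-s+\ln\Big(1+N\big(2\Phi(s/2)-1\big)\Big)+\frac{0.21\,H(s)}{\theta(N+1)}\ \ge\ 0.$$

The function $G_N$ increases for $s\ge1$, so assume $s\le1$. By concavity, $2\Phi(s/2)-1\ge(2\Phi(1/2)-1)s\ge0.38s$. We now use $\ln(1+y)\ge y-y^2/2$. For $N\ge3$ the logarithm is at least $\ln(1+s)\ge s-s^2/2$, and we are done. In the two remaining cases, (3) gives
$$G_1(s)\ge0.105-0.45s+0.53s^2,\qquad G_2(s)\ge0.07-0.13s+0.28s^2.$$
Both quadratics have negative discriminant. ∎

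**Views and Gaps.** The following description holds for every $\sigma>0$. We rescale positions by $x\mapsto(x+1)/\sigma$. The spectrum becomes $[0,\ell]$ with $\ell=2/\sigma$, candidate $c$ has a position $t_c$, and the noise has variance $1$. Write $[y]$ for $y$ clipped to $[0,\ell]$.

We encode a voter's views and her tie-breaking together, by spreading the mass at each endpoint over a unit interval. Let the variables $Y_c$ be independent, with densities
$$f_c(y)=\begin{cases}\Phi(-t_c)&-1<y<0,\\ \varphi(y-t_c)&0<y<\ell,\\ \Phi(t_c-\ell)&\ell<y<\ell+1.\end{cases}$$
The voter sees $c$ at $[Y_c]$. Among candidates seen at the same endpoint, she prefers the one whose $Y_c$ is closest to $[0,\ell]$. This produces the same distribution of votes as Section 2.

We use the subscript $*$ for the target, and $f_0$ for the density of a candidate at position $0$. The densities have a *monotone likelihood ratio*: if $t_a<t_b$, then $f_b(y)/f_a(y)$ is a strictly increasing function of $[y]$. Indeed, the ratio of the Gaussian densities is increasing, and on each added interval $f_b/f_a$ is a weighted average of that ratio over the corresponding tail.

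A *gap* is a pair $u<v$ of consecutive values among the $Y_c$ with $[u]<[v]$. Its *midpoint* is $([u]+[v])/2$. The vote changes exactly when the voter crosses a midpoint, and it then passes between the candidates at the two ends of that gap.

A voter with rescaled position $\bar x$ crosses a gap rightwards if and only if $Y_*\ge v$ and the midpoint lies in $J=[\bar x,\bar x+\delta/\sigma)$. Let $\Delta^+(c)$ be the expected number of such gaps with $c$ at the right end, minus the expected number with $c$ at the left end. Define $\Delta^-(c)$ symmetrically for leftward crossings. The changes along a step telescope, so
$$\Delta_x(c)=\Delta^+(c)+\Delta^-(c).$$

Fix a rival $b$, and let $O$ be the set of the other rivals. Put $R(v)=\Pr(Y_*>v)$ and $Q_c=\Pr(Y_c\notin(u,v))$. Define the following functions of $(u,v)$:
$$P=\prod_{a\in O}Q_a,\qquad \alpha=\sum_{a\in O}f_a(u)\prod_{c\in O\setminus\{a\}}Q_c,\qquad \beta=\sum_{a\in O}f_a(v)\prod_{c\in O\setminus\{a\}}Q_c.$$
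Summing over the candidates at the two ends of the gap, we get
$$\Delta^+(c^*)=\iint f_*(v)\big(\alpha Q_b+Pf_b(u)\big)\,du\,dv, \tag{4}$$
$$\Delta^+(b)=\iint\Big(R(v)\big(\alpha f_b(v)-\beta f_b(u)\big)-Pf_b(u)f_*(v)\Big)\,du\,dv. \tag{5}$$
Both integrals range over the pairs with $[u]<[v]$ and midpoint in $J$. The three terms of (5) count passages from $O$ to $b$, from $b$ to $O$, and from $b$ to $c^*$.

**Theorem 1.** *Suppose that $z\le\zeta$. Let $\Lambda=1000$ and $\gamma=(\zeta-z)/(2\Lambda^2)$. For every number and placement of rivals, every $\delta$, every position $x$ and every rival $b$,*
$$-\Lambda^3\,w(x)\ \le\ \Delta_x(b)\ \le\ (1-\gamma)\,w(x).$$

*Proof.* We prove both bounds for $\Delta^+$, with an arbitrary interval $J$ of midpoints. Reflecting the spectrum preserves $z$, so the bounds then hold for $\Delta^-$ too. Write $t=t_b$ and $\lambda=1-\gamma$.

We have $t_*\le z$ and $\ell\le2z<3.2$. Since $\Phi(-3.2)>1/2000$, all densities take values in $[1/2000,1/2]$. Any two of these values are thus within a factor $\Lambda$. It follows that
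$$R(v)\le\Lambda\Pr(Y_b>v)\le\Lambda Q_b\qquad\text{and}\qquad\beta f_b(u)\le\Lambda^2\alpha f_*(v).$$
Comparing (4) and (5) proves the lower bound.

For the upper bound we need two facts about the target, valid for $0<v<\ell$:
$$\lambda f_*(v)\ge H(v)R(v), \tag{6}$$
$$f_*(y)\ge f_*(v)/2\qquad\text{for }v/2\le y\le v. \tag{7}$$
To see (6), note that $(\ln h)'(y)=h(y)-y\ge h(3.2)-3.2>1/4$ for $y\le3.2$. Hence
$$f_*(v)/R(v)=h(v-t_*)\ge e^{(\zeta-z)/4}H(v)\ge H(v)/\lambda.$$
To see (7), put $d=v-y$, so that $v+y\ge3d$. Then
$$(y-t_*)^2-(v-t_*)^2\le d(2t_*-3d)\le t_*^2/3<1,$$
and so $f_*(y)/f_*(v)\ge e^{-1/2}$.

The monotone likelihood ratio gives $\beta\ge\alpha f_0(v)/f_0(u)$. Put
$$D(u,v)=f_b(v)-f_b(u)\frac{f_0(v)}{f_0(u)}.$$
By (4), (5) and $1+\lambda\ge2\lambda$, the difference $\lambda\Delta^+(c^*)-\Delta^+(b)$ is at least the integral of
$$\Gamma=\alpha\big(\lambda f_*(v)Q_b-R(v)D(u,v)\big)+2\lambda Pf_b(u)f_*(v).$$
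We show that this integral is nonnegative.

*Two pointwise cases.* If $v>\ell$, then $Y_*$ and $Y_b$ have the same hazard rate at $v$, so $f_*(v)Q_b\ge R(v)f_b(v)$. Also $D\le(1-\Lambda^{-2})f_b(v)\le\lambda f_b(v)$. Hence $\Gamma\ge0$.

If $v<\ell$ and $t\ge\zeta$, then $H(v)\ge h(v-t)=f_b(v)/\Pr(Y_b>v)$. By (6), we get $\lambda f_*(v)Q_b\ge R(v)f_b(v)$, and again $\Gamma\ge0$.

*Gaps with a common midpoint.* It remains to consider $v<\ell$ and $t<\zeta$. Here we group the pairs by $s=[u]+v$, which is twice their midpoint. For fixed $s$ we have $v=s-[u]$. The variable $u$ ranges over $U=(-1,s/2)$ if $s<\ell$, and over $U=(s-\ell,s/2)$ if $s>\ell$. This change of variables has Jacobian $1$, and $J$ restricts only $s$. So it suffices to prove
$$I:=\int_U\Gamma\,du\ \ge\ 0\qquad\text{for each }s.$$

Regard $P$, $\alpha$ and $\beta$ as functions of $u\in U$. Then $P'=\alpha$ for $u<0$, and $P'=\alpha+\beta$ for $u>0$. Therefore
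$$P(y)\ge\int_{u\in U,\ u<y}\alpha(u)\,du. \tag{8}$$
Using (8), exchanging the order of integration and applying (7), we get
$$\int_{y\in U,\ y>0}2P(y)f_b(y)f_*(s-y)\,dy\ \ge\ \int_U\alpha(u)\,f_*(v)\Pr\big([u]<Y_b<s/2\big)\,du.$$
Moreover, since $v-s/2\le v/2$ and $\varphi\le2/5$,
$$Q_b+\Pr\big([u]<Y_b<s/2\big)\ \ge\ 1-\frac v5-\max\{-u,0\}\,\Phi(-t).$$
When $s<\ell$, (8) also gives $\int_{-1}^0|u|\,\alpha\,du\le\int_{-1}^0P\,du$. Combining these three bounds and then applying (6), we obtain
$$I\ \ge\ \int_U\alpha\,R(v)\Big(H(v)\big(1-\tfrac v5\big)-D(u,v)\Big)du\ +\ R(s)H(s)\Phi(-t)\int_{-1}^0P\,du. \tag{9}$$
The last term is present only when $s<\ell$.

For $u>0$ we have
$$D(u,v)=\varphi(v-t)\big(1-e^{-t(v-u)}\big)\le\varphi(v-t)\big(1-e^{-tv}\big).$$
By Proposition 1(a), the large parenthesis in (9) is then at least $\theta e^{-v}$. This settles the case $s>\ell$.

*Gaps that start at the endpoint.* Let $s<\ell$. For $u<0$ we have $v=s$ and
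$$D(u,s)=\varphi(s-t)-2\varphi(s)\Phi(-t)=\varphi(s-t)\big(1-e^{-ts}\big)+e^{-s^2/2}\big(\varphi(t)-k\Phi(-t)\big).$$
Apply Proposition 1(a) again, and use $R(v)e^{-v}\ge R(s)e^{-s}$ for $u>0$. Then (9) yields
$$\frac I{R(s)}\ge\Big(\theta e^{-s}-e^{-s^2/2}\big(\varphi(t)-k\Phi(-t)\big)\Big)\int_{-1}^0\alpha\ +\ H(s)\Phi(-t)\int_{-1}^0P\ +\ \theta e^{-s}\int_0^{s/2}\alpha. \tag{10}$$
The first term may be negative. The second compensates for it when few rivals are seen at the endpoint, and the third does so when many are.

To make this precise, let $\mathcal E$ be the event that no $Y_a$ with $a\in O$ lies in $(0,s)$. Let $N$ be the number of $a\in O$ with $Y_a<0$. For $u<0$ we have $P(u)=\mathbb E[\mathbf 1_{\mathcal E}(1+u)^N]$. Hence
$$\int_{-1}^0\alpha=\Pr(\mathcal E,\ N\ge1),\qquad\int_{-1}^0P=\mathbb E\Big[\frac{\mathbf 1_{\mathcal E}}{N+1}\Big].$$
For $u>0$, the monotone likelihood ratio gives $f_a(u)\ge2\varphi(u)\Pr(Y_a<0)$. Also $Q_c\ge\Pr(Y_c\notin(0,s))$. Thus $\alpha(u)\ge2\varphi(u)\,\mathbb E[\mathbf 1_{\mathcal E}N]$, and
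$$\int_0^{s/2}\alpha\ \ge\ \big(2\Phi(s/2)-1\big)\,\mathbb E[\mathbf 1_{\mathcal E}N].$$

Substitute these expressions into (10) and condition on $N$. The contribution of $N=0$ is nonnegative. The contribution of each $N\ge1$ is nonnegative by Proposition 1(b). Hence $I\ge0$. ∎

## 4 Approximation Algorithm

Throughout this section the setting is fixed and $z<\zeta$. The basic algorithm follows [2,12], which run influence maximization on the voters who can be converted. We instead give voter $i$ the weight $w(x_i)$, her probability of being converted.

These weights are bounded away from zero. Let $d=\min\{\delta,1\}/\sigma$. On at least one side of the voter, the rescaled spectrum extends for a length $d$. She is converted if, on that side, she sees a given rival at distance in $(0,d/2)$ and the target at distance in $(d/2,d)$. Hence $w(x)\ge w_0:=(d/4000)^2$. Theorem 1 now gives
$$\gamma w_0\ \le\ \gamma\,w(x)\ \le\ g_b(x)\ \le\ 2\Lambda^3w(x). \tag{11}$$
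So, by sampling views, all the values $w(x_i)$ and $g_b(x_i)$ can be estimated within a factor $1\pm\varepsilon$ in polynomial time, with high probability.

Theorem 1 compares the target with one fixed rival. The strongest rival, however, is random, and depends on the same views that decide how influenced voters react. The next proposition removes this dependence.

Let $X_b$ be the initial number of votes for $c^*$ minus that for $b$. For a vector $y$ indexed by the rivals, put
$$\Xi(y)=\mathbb E\big[\min_b(X_b+y_b)-\min_bX_b\big].$$
The function $\Xi$ is nondecreasing and concave, and $\min_by_b\le\Xi(y)\le\max_by_b$. In particular $\Xi(0)=0$, so $\Xi(\rho y)\ge\rho\,\Xi(y)$ for $0\le\rho\le1$. Let $M(A)$ be the expected increase in the margin when exactly the voters in $A$ are influenced, and let $g(A)=(g_b(A))_b$.

**Proposition 2.** *For every $\varepsilon>0$ there is $n_0$, depending only on $\varepsilon$ and the setting, such that for $n\ge n_0$ and every $A\subseteq V$,*
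$$(1-\varepsilon)\,\Xi(g(A))\ \le\ M(A)\ \le\ (1+\varepsilon)\,\Xi(g(A)).$$

*Proof.* By (11), $\Xi(g(A))\ge\gamma w_0|A|$. So it suffices to bound $|M(A)-\Xi(g(A))|$ by $\varepsilon'|A|$, where $\varepsilon'=\varepsilon\gamma w_0$.

Let $Z_b$ be the change in $X_b$ caused by influencing $A$. It is a sum of $|A|$ independent variables in $[-2,2]$, and its mean is $g_b(A)$. We have $M(A)-\Xi(g(A))=\mathbb E[T]$, where
$$T=\min_b(X_b+Z_b)-\min_b\big(X_b+g_b(A)\big),\qquad|T|\le\max_b|Z_b-g_b(A)|\le4|A|.$$
Since $\operatorname{Var}Z_b\le4|A|$, we get $\mathbb E|T|\le2m\sqrt{|A|}$. This is enough when $|A|\ge K:=(2m/\varepsilon')^2$.

Suppose that $|A|<K$. Let $\mathcal G$ be the event that, among the voters outside $A$, the vote counts of every two rivals differ by more than $6K$. On $\mathcal G$, both minima in $T$ are attained at the rival with the most votes outside $A$. This rival and the event $\mathcal G$ are independent of $(Z_b)_b$. Hence $\mathbb E[T\mathbf 1_{\mathcal G}]=0$, and
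$$|\mathbb E[T]|\le4|A|\,(1-\Pr(\mathcal G)).$$

Exchanging two of the variables $Y_c$ changes their joint density by a factor at most $\Lambda^2$. So an uninfluenced voter chooses each candidate with probability at least $1/(m\Lambda^2)$. The difference between two vote counts outside $A$ is therefore a sum of at least $n-K$ independent variables in $[-1,1]$, each with variance at least $1/(m\Lambda^2)$. By the Berry–Esseen theorem, $1-\Pr(\mathcal G)=O(n^{-1/2})$, uniformly over the voters' positions. This is below $\varepsilon'/4$ for large $n$. ∎

**Theorem 2.** *Fix a setting with $\sigma>(1+|x_{c^*}|)/\zeta$, and constants $\varepsilon,\mu>0$. For all sufficiently large $n$, randomized polynomial-time algorithms achieve the following ratios with high probability:*

1. *$\kappa\,(\zeta-z)$ on every instance, where $\kappa>0$ is an absolute constant;*
2. *$1-1/e-\varepsilon$ on every instance with a deterministic network;*
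3. *$1-1/e-\varepsilon$ on every instance with a $\mu$-front-runner.*

*Proof.* We take $\varepsilon$ small, and rescale it at the end of each part. Since the cascade is independent of the views, $F(S)=\mathbb E[M(A(S))]$.

(1) Proposition 2 and (11) give, for every $S$,
$$(1-\varepsilon)\,\gamma\,\mathbb E[w(A(S))]\ \le\ F(S)\ \le\ (1+\varepsilon)\,2\Lambda^3\,\mathbb E[w(A(S))].$$
Weighted influence maximization with the estimated weights returns $\hat S$ such that $\mathbb E[w(A(\hat S))]\ge\frac12\mathbb E[w(A(S^*))]$. Hence $F(\hat S)\ge\frac{\gamma}{5\Lambda^3}F(S^*)$.

(2) By (11), each map $S\mapsto g_b(A(S))$ is a coverage function with positive weights. It is therefore monotone and submodular. Replace the weights by estimates that are accurate within a factor $1\pm\varepsilon$ and are integer multiples of a small constant. The values of each function on nonempty sets then lie in a grid of $O(n)$ positive numbers.

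Run the algorithm of [6] on each of the $O(n^{m-1})$ target vectors in this grid. Call a vector *successful* if the returned set reaches a fraction $1-1/e-\varepsilon$ of every coordinate. With high probability, the vector of estimated values of $S^*$ is successful.

For each successful $y$, estimate $\Xi(y)$ within a factor $1\pm\varepsilon$ by sampling. Polynomially many samples suffice, because the sampled variable lies between a positive constant and $O(n)$. Return the set $\hat S$ found for the vector $\hat y$ with the largest estimate. Since $\Xi$ is monotone and concave,
$$\Xi\big(g(A(\hat S))\big)\ \ge\ \big(1-\tfrac1e-O(\varepsilon)\big)\,\Xi(\hat y)\ \ge\ \big(1-\tfrac1e-O(\varepsilon)\big)\,\Xi\big(g(A(S^*))\big).$$
Proposition 2 transfers this bound to $F$.

(3) Identify the front-runner $b$ by sampling the initial votes. Then run weighted influence maximization with estimates of the weights $g_b(x_i)$, which are positive by (11). The optimum of this problem is at least $\gamma w_0$, so the additive error in (2) costs only a factor $1-o(1)$. ∎

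The constant $1-1/e$ cannot be improved. With two candidates and all voters at the same position, $F(S)$ is proportional to $\mathbb E|A(S)|$. Beating $1-1/e$ for this objective is NP-hard already on deterministic networks [9,10].

Part (1) is qualitative. We have not optimized its constant, and the proof gives only $\kappa=10^{-16}$.

## 5 Hardness below the Threshold

We first show that a single position at which the message backfires can rule out any useful approximation. We then find such a position whenever $z>\zeta$.

**Proposition 3.** *Suppose that a setting has a rival $b$ and rational positions $x^-,x^+$ with $g_b(x^-)<0<g_b(x^+)$. Suppose also that an uninfluenced voter at $x^+$ is strictly more likely to vote for $b$ than for any other rival. Then, for every $\varepsilon>0$, computing an $n^{-1+\varepsilon}$-approximation is NP-hard. This holds on deterministic networks with a $\mu$-front-runner, for a constant $\mu>0$.*

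*Proof.* We are given $q$ subsets of a universe with $r$ elements, and a budget $B\le q$. By [9], it is NP-hard to distinguish the case in which $B$ sets cover the universe from the case in which no $B$ sets cover more than $2r/3$ elements.

Let $g=g_b(x^+)$ and $d=-g_b(x^-)$. Fix a rational $\rho$ with $2g/3<\rho d<g$. Choose a polynomially bounded integer $K\ge(q+r)^{2/\varepsilon}$ such that $\rho K$ is an integer. We create:

- one *set voter* at $x^+$ for each set;
- $K$ *element voters* at $x^+$ for each element;
- $\rho rK$ *penalty voters* at $x^-$.

Each set voter has edges of probability $1$ to the voters of her elements and to all penalty voters. Let $n_1$ be the number of voters created so far.

Choose $\mu_0\in(0,1]$ such that an uninfluenced voter at $x^+$ is at least $\mu_0$ more likely to vote for $b$ than for any other rival. Add $\lceil4/\mu_0\rceil n_1$ isolated voters at $x^+$. Then $n=\Theta(rK)$.

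At most $B\le n_1$ isolated voters can be influenced. So the expected lead of $b$ over any other rival is always at least $4n_1-2B-n_1\ge n_1$. Thus $b$ is a $\mu$-front-runner for a constant $\mu$, and (2) applies.

If $B$ sets cover the universe, seeding their voters gives
$$F\ge(g-\rho d)rK-o(1)=\Omega(n).$$
Now take any feasible $S$ whose set voters cover at most $2r/3$ elements. If $S$ contains a set voter, it reaches all penalty voters and at most $2rK/3+B$ voters at $x^+$. Otherwise it reaches at most $B$ voters. In both cases $F(S)\le gB+o(1)=O(q)$.

When a cover exists, an $n^{-1+\varepsilon}$-approximation has value $\Omega(n^\varepsilon)=\Omega((q+r)^2)$. On large inputs its set voters must therefore cover more than $2r/3$ elements. This distinguishes the two cases. ∎

**Theorem 3.** *Fix $x_{c^*}$ and $0\le\sigma<(1+|x_{c^*}|)/\zeta$. There is $m_0$ such that, for every $m\ge m_0$, one can place $m-1$ rivals and choose $\delta$ so that the conclusion of Proposition 3 holds. If $z\ge1.83$, one can take $m_0=3$.*

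*Proof.* By symmetry, assume that $x_{c^*}\ge0$. Place $j=m-2\ge1$ rivals at $-1$, and call the remaining rival $b$.

Suppose first that $\sigma=0$. Place $b$ at $-1/2$ and let $\delta=1/10$. A voter at $x^-=-4/5$ moves from another rival to $b$, so $g_b(x^-)=-1$. Let $x^+$ lie $1/20$ to the left of the midpoint between $b$ and $c^*$. A voter there moves from $b$ to $c^*$, so $g_b(x^+)=2$. Proposition 3 applies.

Now let $\sigma>0$. In rescaled coordinates the target is at $z$, and the $j$ rivals are at $0$. Place $b$ at the rescaled position $k$, which is smaller than $z$. We take $x^-=-1$ and $x^+=1$, and check the three hypotheses of Proposition 3.

*The message backfires at $x^-$.* This voter can only move right, and $J=[0,\delta/\sigma)$. For small $\delta$, the domain of (4) and (5) is the rectangle $(-1,0)\times(0,2\delta/\sigma)$ together with a triangle of area $O(\delta^2)$. On the rectangle, in the limit $v\to0$, we have
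$$P=(1+u/2)^j,\qquad\alpha=P',\qquad\beta=k\alpha,\qquad Q_b=1+u\,\Phi(-k).$$
We also have $f_*(v)=\varphi(z)$, $R(v)=\Phi(z)$, $f_b(v)=\varphi(k)$ and $f_b(u)=\Phi(-k)$. Subtracting (5) from (4) gives
$$\lim_{\delta\to0}\frac{g_b(x^-)}{2\delta/\sigma}=\int_{-1}^0\Big(\big(\varphi(z)-\theta\,\Phi(z)\big)P'+\varphi(z)\Phi(-k)\,(uP'+2P)\Big)du.$$
After an integration by parts, the right side equals
$$(1-2^{-j})\,\Phi(z)\Big(\big(1+e_j\Phi(-k)\big)\,h(-z)-\theta\Big),\qquad e_j=\frac{2^{-j}+\int_{-1}^0(1+u/2)^j\,du}{1-2^{-j}}. \tag{12}$$

The numbers $e_j$ decrease from $e_1=5/2$ to $0$. Since $z>\zeta$, we have $h(-z)<\theta$. So (12) is negative for all large $j$. If $z\ge1.83$, then $h(-z)<0.0775$ and $1+e_j\Phi(-k)<1.54$. Their product is below $0.12$, so (12) is negative for every $j\ge1$. In either case, we fix a small rational $\delta$ with $g_b(x^-)<0$.

*The message helps at $x^+$.* Reflect the spectrum, so that this voter can only move right. The other rivals now lie to the right of $b$. The monotone likelihood ratio gives $\alpha f_b(v)\le\beta f_b(u)$, so (5) is nonpositive. Since (4) is positive, $g_b(x^+)>0$.

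*The rival $b$ leads at $x^+$.* Return to the original orientation, and let $a$ be another rival. If an uninfluenced voter at $x^+$ votes for $a$, then $[Y_a]\ge[Y_b]$. Exchanging $Y_a$ and $Y_b$ makes her vote for $b$. By the monotone likelihood ratio, the exchange never lowers the joint density, and it raises the density on a set of positive measure. So she is strictly more likely to vote for $b$ than for $a$.

For fixed $\delta$, all these probabilities are continuous in the candidates' positions, and the three inequalities are strict. We may therefore perturb the rivals to distinct rational positions. ∎

The case $\sigma=0$ also shows that $\Delta MoV$ can be negative, contrary to a remark in Section 2 of [2]. It further shows that, unless P = NP, the hypothesis of their approximation theorem cannot be removed by choosing a different polynomial-time algorithm.

## 6 Conclusion

Blurred views can make manipulation computationally easier. With clipped Gaussian noise and random tie-breaking, the message never backfires in expectation once both ends of the spectrum lie within $\zeta\approx1.584$ standard deviations of the target. For fixed settings and large deterministic networks, the best ratio that holds for all rivals and steps jumps at this point from below $n^{-1+\varepsilon}$ to $1-1/e-\varepsilon$. Noise may reduce what a campaign achieves, as observed in [2], while also removing the computational obstacle to planning it.

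The threshold is a worst case over rivals and steps. Our noisy hard settings use a small step and rivals near an endpoint, and a particular setting may become easy with less noise. The calculation of $\zeta$ also relies on clipping and on the tie-breaking rule. It remains open to find the threshold for other noise models, the approximability exactly at $z=\zeta$, and the best ratio on general networks without a front-runner.
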